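# Domain Adaptation from an Arbitrary Source in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational side of domain adaptation for linear and polynomial-kernel classifiers. The source domain is arbitrary, with arbitrary label noise and optimal risk $\mathrm{opt}$. For any fixed $c>0$, we learn in polynomial time one classifier whose target risk is essentially $\beta_q\,\mathrm{opt}^{(1-c)(1-1/q)}$, where $\beta_q$ is the Rényi-type divergence of the PAC-Bayesian analysis. This holds simultaneously for all targets whose attributes are low-order functions of independent, balanced, discrete latent factors. Up to $c$, the exponent is optimal. Without any shift, the result gives a fully polynomial, proper, noise-tolerant learner for polynomial threshold functions on the hypercube.

## 1 Introduction

A classifier is often trained on one distribution, the source, and used on another, the target. The theory of *domain adaptation* (DA) bounds the target risk through a divergence between the two, which enters either additively [2] or multiplicatively [1, 3]. In the analysis of Germain et al. [1], a source error $e$ costs $\beta_q\,e^{1-1/q}$ on the target. They derive from it an algorithm for linear and kernel classifiers, which runs gradient descent on a non-convex objective. Nothing ensures that it reaches the risk promised by the bound. Indeed, on an arbitrary source, finding a classifier of small risk is intractable under standard hardness assumptions, even when a good linear one exists [4, 5].

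We show that the promised target risk can nearly be reached anyway. The classifier need not have a small source risk. It is enough that its source errors contain no large piece that could belong to a structured target, and this weaker goal can be met in polynomial time. The algorithm knows neither the target nor the divergence, and has no trade-off to tune.

The main tool is a structural fact. Every subset of a balanced product space retains half of its mass in a part on which low-order polynomials have certifiably bounded moments, relative to their own norm on that part. No anti-concentration is required.

## 2 Domain Adaptation Setting and the Previous Analyses

**Notations.** The input space is $\mathbf X=\mathbb Z^d\setminus\{0\}$ and $Y=\{-1,1\}$. The source $\mathcal S$ is any distribution on $\mathbf X\times Y$ whose inputs have entries of magnitude at most $2^b$. A target $\mathcal T$ is another distribution, with marginal $\mathcal T_{\mathbf X}$. The risk of $w\in\mathbb R^d$ on a domain $\mathcal D$ is $\mathbf R_{\mathcal D}(w)=\Pr_{\mathcal D}(y\,w\cdot x\le0)$, and $\mathrm{opt}=\min_w\mathbf R_{\mathcal S}(w)$. An intercept is a constant attribute. We compare the domains through
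$$\beta_q=\Big[\mathbf E_{\mathcal S}\Big(\tfrac{\mathcal T(x,y)}{\mathcal S(x,y)}\Big)^q\Big]^{1/q},\qquad \Delta(u)=\sup\{\mathbf E_{\mathcal T}f:\ 0\le f\le1,\ \mathbf E_{\mathcal S}f\le u\},$$
where $\beta_q=\infty$ unless $\mathcal T\ll\mathcal S$. The function $\Delta$ is nondecreasing, and $\Delta(u)\ge u$ on $[0,1]$. By Hölder's inequality and the definition of total variation,
$$\Delta(u)\le\beta_q\,u^{1-1/q}\quad(1<q\le\infty),\qquad \Delta(u)\le u+\mathrm{TV}(\mathcal S,\mathcal T).\tag{1}$$

**The Previous PAC-Bayesian Analysis and Algorithm.** For a posterior $\rho$ over voters, let $G_\rho$ be the Gibbs classifier. Let $\mathbf d_{\mathcal T_{\mathbf X}}(\rho)$ be the probability that two independent voters disagree on the target, and $\mathbf e_{\mathcal S}(\rho)$ the probability that both err on the source.

**Theorem 1 (Germain et al. [1]).** *For every $\rho$, and every $q>1$ with $\beta_q<\infty$,*
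$$\mathbf R_{\mathcal T}(G_\rho)\le\tfrac12\mathbf d_{\mathcal T_{\mathbf X}}(\rho)+\beta_q\,\mathbf e_{\mathcal S}(\rho)^{1-1/q}.$$

Their algorithm, DALC, searches over Gaussian posteriors $\rho_w$ centered at $w$. Wherever $w$ errs, a voter drawn from $\rho_w$ errs with probability at least $\frac12$. Hence
$$\mathrm{opt}\le4\inf_w\mathbf e_{\mathcal S}(\rho_w).\tag{2}$$

**Previous Efficient Learners.** Most guarantees under adversarial noise require the *training* marginal to be well behaved, or close to such a marginal.

- For linear classifiers, error $O(\mathrm{opt})$ is attainable under log-concave marginals [6, 7]. On the hypercube, a fully polynomial algorithm with error $\mathrm{opt}^{\Omega(1)}$ was found only recently [8], and then sharpened [9].
- For polynomial threshold functions, Diakonikolas et al. [10] reach $\mathrm{opt}^{1-c}$ under the Gaussian with an improper learner. On the hypercube, the Chow-parameter method [11] gives an error that tends to zero with $\mathrm{opt}$, but not at a polynomial rate.
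- The closest work on arbitrary sources is that of Klivans et al. [12]. Under heavy contamination they obtain, in our notation, $\beta_\infty\mathrm{opt}+\epsilon$ for a specified target marginal. The exponent of $d$ in their running time is a sandwiching degree, which grows with $\beta_\infty/\epsilon$.

We borrow several techniques. Averaged mistakes and outlier removal by determinants come from [13, 14], and random low-dimensional subcubes from local correction [15]. Sum-of-squares proofs of hypercontractivity come from [16, 17], and filtering and certified moments from robust statistics [18, 19]. The main new steps are Lemmas 5 and 7.

## 3 A New Domain Adaptation Bound and Algorithm

A random vector $Z=(Z_1,\dots,Z_n)$ is *$\kappa$-balanced*, for $\kappa\in(0,\frac12]$, if its coordinates are independent and each takes each of its values with probability at least $\kappa$. A function of $Z$ has *order $\ell\ge1$* if it is a sum of functions of at most $\ell$ coordinates each. A *generator* is a $\mathbb Z^d$-valued map $P$ whose coordinates have order $\ell$. We say that $\mathcal T_{\mathbf X}$ is *$(\ell,\kappa,\alpha)$-generated* if, for some such $Z$ and $P$,
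$$\alpha\,\mathcal T_{\mathbf X}(x)\le\Pr(P(Z)=x)\quad\text{for all }x.$$

The number $n$ of factors and the coefficients of $P$ are unrestricted. The definition covers balanced product distributions and all their integer-valued polynomial images, however degenerate. It also covers these laws conditioned on any event of probability $\alpha$. A mixture of $k$ laws of the form $P(Z)$ is covered by adding $\lceil\log_2k\rceil$ selector bits to $Z$ and to the order, with $\alpha=1/(2k)$.

**Theorem 2.** *Fix $c\in(0,1)$. There is an algorithm that takes $b$, $\epsilon,\delta\in(0,1)$ and examples from any source $\mathcal S$, runs in time polynomial in $d,b,1/\epsilon,\ln(1/\delta)$, and returns $\hat w$ such that the following holds with probability at least $1-\delta$. For all $\ell,\kappa,\alpha$, and every target $\mathcal T$ whose marginal is $(\ell,\kappa,\alpha)$-generated,*
$$\mathbf R_{\mathcal T}(\hat w)\le2\,\Delta(u),\qquad u=C^\ell\alpha^{-c}(\mathrm{opt}+\epsilon)^{1-c},$$
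*where $C$ depends only on $c$ and $\kappa$. In particular, $\mathbf R_{\mathcal T}(\hat w)\le2\beta_q\,u^{1-1/q}$ for every $q\in(1,\infty]$.*

By (2), one classifier thus competes with the global minimum of Theorem 1 over Gaussian posteriors, up to constants and the exponent $1-c$. It does so for all $q$ and all these targets at once.

The proof has three parts: a DA bound, a generalization bound for an empirical test, and a search for a classifier that passes the test.

**The Domain Adaptation Bound.** Let $\mu_w(x)=\sum_{y:\,y\,w\cdot x\le0}\mathcal S(x,y)$ be the measure of the source errors. For fixed $\ell$ and $\kappa$, the *clustered error* $\mathbf{cl}_{\mathcal S}(w;p)$ is the supremum of the $t\ge0$ such that
$$t\,\Pr(P(Z)=x\mid Z\in W)\le\mu_w(x)\quad\text{for all }x\in\mathbb Z^d\tag{3}$$
for some $\kappa$-balanced $Z$, some generator $P$ of order $\ell$, and some set $W$ of probability at least $p$. It never exceeds $\mathbf R_{\mathcal S}(w)$.

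**Theorem 3.** *If $\mathcal T_{\mathbf X}$ is $(\ell,\kappa,\alpha)$-generated and $R=\mathbf R_{\mathcal T}(w)>0$, then*
$$R\le2\,\Delta\big(2\,\mathbf{cl}_{\mathcal S}(w;\alpha R/4)\big).$$

*Proof.* Restrict $\mathcal T$ to the errors of $w$, and let $\beta\in(0,\infty]$ be a median of $\mathcal T/\mathcal S$ under this measure. Split the measure as $\mathcal T'+\mathcal T''$, each part of mass $R/2$, with ratio at most $\beta$ on $\mathcal T'$ and at least $\beta$ on $\mathcal T''$. The test $f=\mathcal T''/\mathcal T$ shows that $R/2\le\Delta(R/(2\beta))$. This settles the case $\beta=\infty$.

Otherwise $\mathcal T'_{\mathbf X}\le\beta\mu_w$. Draw $x=P(Z)$ and accept it with probability $\alpha\mathcal T'_{\mathbf X}(x)/\Pr(P(Z)=x)\le1$. The total acceptance probability is $\alpha R/2$. Append enough fair bits to $Z$ and round these probabilities down to dyadic numbers. This gives a set $W$ with $\Pr(W)\ge\alpha R/4$ and
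$$\Pr(Z\in W,\ P(Z)=x)\le\alpha\beta\mu_w(x).$$
So (3) holds with $t=\Pr(W)/(\alpha\beta)\ge R/(4\beta)$. ∎

**Regular Subsets of a Product Space.** A polynomial may be far smaller on $W$ than on the whole space, so the usual moment inequalities say little about its restriction to $W$. We repair this by deleting part of $W$.

The *leverage* of a vector $a$ in a finite family containing it is the least $l\ge0$ such that $(v\cdot a)^2\le l\sum_{a'}(v\cdot a')^2$ for all $v$.

**Lemma 4.** *Let $a_1,\dots,a_k\in\mathbb Z^D$ satisfy $\|a_i\|^2\le V$, where $V\ge1$. Let $l_i$ be the leverage of $a_i$ in $(a_i,\dots,a_k)$. Then $\sum_il_i\le D(1+\ln(kV))$.*

*Proof.* Put $A_i=\sum_{j\ge i}a_ja_j^\top$, and let $\det_+$ denote the product of the nonzero eigenvalues. Call $i$ a pivot if $a_i$ is outside the range of $A_{i+1}$. There are at most $D$ pivots, and each has $l_i\le1$.

At a pivot, $\det_+A_i/\det_+A_{i+1}$ is the squared distance from $a_i$ to that range. The product of these ratios is the Gram determinant of the pivot vectors, a positive integer. At any other index, $\det_+A_{i+1}=(1-l_i)\det_+A_i$. The leverages of the non-pivots therefore sum to at most $\ln\det_+A_1\le D\ln(kV)$. ∎

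From now on, $s\ge4$ is an even integer, $Z$ is $\kappa$-balanced with values in $\Omega$, and $\tau=(\kappa/4)^s$. The noise operator $U_\sigma$ keeps each coordinate with probability $\sigma$ and resamples it otherwise. In the orthogonal Efron–Stein decomposition $f=\sum_{I\subseteq[n]}f_I$, it acts by $U_\sigma f=\sum_I\sigma^{|I|}f_I$ [20, Ch. 8].

**Lemma 5.** *There is $C_1=C_1(s,\kappa)\ge1$ with the following property. For all $\ell$ and $p\in(0,1]$, there are a number $M$ and an operator $Q$ with nonnegative kernel such that*
$$1\le M\le C_1^\ell\,p^{-1-1/(4s)},\qquad Qf=\sum_I\lambda_{|I|}f_I,\qquad0\le\lambda_j\le\tau^j.$$
*Call $G\subseteq\Omega$ regular if $f^2\mathbf 1_G\le M\,Q(f^2\mathbf 1_G)$ pointwise for every $f$ of order $\ell$. Then every chain $W_0\supseteq\dots\supseteq W_J$ has regular subsets $G_j\subseteq W_j$ with*
$$\Pr(G_J)\ge\Pr(W_0)-\frac p2-\sum_{j=1}^J\Pr(G_{j-1}\setminus W_j).\tag{4}$$

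*Proof.* Set
$$K=\Big\lceil\frac2\tau\Big\rceil,\quad\xi=\frac{\tau^2}{32s},\quad\Theta=\frac8p\Big(\frac K\xi\Big)^{\ell+1},\quad r=\Big\lceil\frac{4\ln\Theta}{\tau^2}\Big\rceil,\quad M=\Theta e^{2\xi r}.$$
Then $M\le2\Theta^{1+1/(4s)}$, which gives the stated bound. Also $Me^{-r\tau^2/2}\le\Theta e^{-r\tau^2/4}\le1$.

*A random small subcube.* Draw independent copies $Z^1,\dots,Z^K$ of $Z$ and independent uniform indices $j(1),\dots,j(n)\in[r]$. Define $\phi:[K]^r\to\Omega$ by $\phi(u)_i=Z_i^{u_{j(i)}}$. For independent uniform $u,u'\in[K]^r$, the point $\phi(u)$ has the law of $Z$, and
$$\mathbf E\big[f(\phi(u'))\mid\phi(u)=z\big]=Hf(z),\qquad H=\mathbf E_\sigma U_\sigma,\quad r\sigma\sim\mathrm{Bin}(r,1/K).$$
Here $\sigma$ is the fraction of coordinates on which $u$ and $u'$ agree.

If $f$ has order $\ell$, so does $f\circ\phi$. Hence $f(\phi(u))$ is linear in the vector $\chi(u)\in\{0,1\}^D$ of indicators of all assignments to at most $\ell$ coordinates of $u$. We have $\|\chi(u)\|^2\le2^r$ and
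$$D=\sum_{j\le\ell}\binom rjK^j\le(K/\xi)^\ell e^{\xi r}.$$

*Every ordering has few bad points.* Fix a total order on $\Omega$. Call $z$ bad if some $f$ of order $\ell$ satisfies
$$f(z)^2>\tfrac M2\,H(f^2\mathbf 1_{\succeq z})(z).$$
Given $\phi$, sort the points $u$ according to $\phi(u)$, breaking ties by a fixed rule. Let $l_u$ be the leverage of $\chi(u)$ among itself and its successors. Lemma 4 and $r\le e^{\xi r}/\xi$ give
$$\sum_ul_u\le D(1+r\ln2K)\le2rKD\le pM/4.$$
So $L(z)=\mathbf E[K^rl_u\mid\phi(u)=z]$ has mean at most $pM/4$.

Whenever $\phi(u)=z$, the definition of leverage gives
$$f(z)^2\le K^rl_u\;\mathbf E_{u'}\big[(f^2\mathbf 1_{\succeq z})(\phi(u'))\big].$$
Take square roots, average conditionally on $\phi(u)=z$, and apply Cauchy–Schwarz. This yields $f(z)^2\le L(z)\,H(f^2\mathbf 1_{\succeq z})(z)$. Bad points thus have $L(z)>M/2$, and their probability is at most $p/2$.

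*Pruning.* To prune a set $G$, repeatedly delete one point at which $f^2>\frac M2H(f^2\mathbf 1_G)$ for some $f$ of order $\ell$, until there is none. Obtain $G_0$ by pruning $W_0$, and $G_j$ by pruning $G_{j-1}\cap W_j$. Order $\Omega$ by time of removal, with $\Omega\setminus W_0$ first and $G_J$ last. When $z$ is pruned, the current set is exactly $\{z'\succeq z\}$. All pruned points are therefore bad for this one order, which proves (4).

*Regularity.* For $g=f^2\mathbf 1_{G_j}$, we now have $g\le\frac M2Hg$ on all of $\Omega$. Split $H=H_0+H_1$ according to whether $\sigma\le\tau$ or $\sigma>\tau$. Hoeffding's inequality gives $\Pr(\sigma>\tau)\le e^{-r\tau^2/2}\le1/M$, so $\frac M2H_1$ has norm at most $\frac12$ on $L_\infty$. Iterating $g\le\frac M2H_0g+\frac M2H_1g$ gives $g\le MQg$, where
$$Q=\tfrac12\sum_{k\ge0}\big(\tfrac M2H_1\big)^kH_0.$$
On level $j$, the eigenvalue of $H_0$ lies in $[0,\tau^j]$ and that of $\frac M2H_1$ in $[0,\frac12]$. Hence $0\le\lambda_j\le\tau^j$. ∎

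**Certified Moments.** For polynomials, write $F\preccurlyeq F'$ if $F'-F$ is a sum of squares. Note that $0\preccurlyeq F\preccurlyeq F'$ implies $F^k\preccurlyeq F'^k$. The next lemma adapts the induction of [16, 17] to balanced factors.

**Lemma 6.** *As polynomials in the values of $f_1,\dots,f_s:\Omega\to\mathbb R$,*
$$\mathbf E\prod_i(U_{\sqrt\tau}f_i)^2\preccurlyeq\prod_i\mathbf Ef_i^2.$$

*Proof.* First let $n=1$. Write $f_i=d_i+e_i$ with $d_i=\mathbf Ef_i$, and put $m_I=\prod_{i\in I}e_i\prod_{i\notin I}d_i$. The left side equals
$$\sum_{I,I'\subseteq[s]}\tau^{(|I|+|I'|)/2}\,\mathbf E\,m_Im_{I'}.$$
The terms with $|I|+|I'|=1$ vanish. When $|I|+|I'|\ge2$, we may take both sets nonempty, since $m_Im_\emptyset=m_{\{i\}}m_{I\setminus\{i\}}$ for $i\in I$. Applying $2FF'\preccurlyeq F^2+F'^2$ to these at most $4^s$ terms bounds the sum by
$$m_\emptyset^2+\kappa^s\sum_{I\ne\emptyset}\mathbf Em_I^2.$$
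Next, $\kappa^s\,\mathbf E\prod_{i\in I}e_i^2\preccurlyeq\prod_{i\in I}\mathbf Ee_i^2$, as one sees by expanding the right side and keeping its diagonal terms. The total is thus $\preccurlyeq\prod_i(d_i^2+\mathbf Ee_i^2)=\prod_i\mathbf Ef_i^2$.

For $n>1$, let $d_i=\mathbf E_{Z_1}f_i$ and $e_i=f_i-d_i$, and let $U'$ be the noise operator on the other coordinates. The case $n=1$ bounds the left side by $\mathbf E\prod_i\big((U'd_i)^2+\mathbf E_{Z_1}(U'e_i)^2\big)$. Expand this product and apply the induction hypothesis to each term. The result is again $\prod_i(\mathbf Ed_i^2+\mathbf Ee_i^2)$. ∎

A *pseudo-expectation* is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $4s+2$ in a vector $v$, such that $\tilde{\mathbf E}1=1$, $\tilde{\mathbf E}F^2\ge0$ and $\tilde{\mathbf E}(1-\|v\|^2)F^2\ge0$ whenever the degrees allow. Evaluation at a point of the unit ball is an example.

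**Lemma 7.** *Let $G$ be regular, let $f_v$ be functions of order $\ell$ depending linearly on $v$, and let $g=f_v^2\mathbf 1_G$. If $\mathbf Eg\le\|v\|^2$ for all $v$, then every pseudo-expectation satisfies*
$$\tilde{\mathbf E}\,\mathbf Eg^2\le2M^2,\qquad\tilde{\mathbf E}\,\mathbf Eg^{2s}\le2M^{2s+2}.$$

*Proof.* Let $h=Qg$ and $a=\mathbf E[gh]$. For each $z$, the polynomials $g(z)$, $h(z)$ and $Mh(z)-g(z)$ are nonnegative quadratic forms in $v$, hence sums of squares. Therefore
$$\mathbf Eg^2\preccurlyeq Ma,\qquad\mathbf Eg^{2s}\preccurlyeq M^{2s}\,\mathbf Eh^{2s}.\tag{5}$$
We have $h=U_{\sqrt\tau}g'$ for $g'=\sum_I\lambda_{|I|}\tau^{-|I|/2}g_I$. Since $\lambda_j^2\tau^{-j}\le\lambda_j$, we get $\mathbf Eg'^2\preccurlyeq a$. Lemma 6 then gives
$$\mathbf Eh^{2s}\preccurlyeq a^s.\tag{6}$$

By convexity, $X^s-sXY^{s-1}+(s-1)Y^s$ is a nonnegative binary form, hence a sum of squares. Substitute $X=h(z)$ and $Y=a$, multiply by $g(z)$, and average over $z$:
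$$a^s+(s-1)\,a^s(1-\mathbf Eg)\preccurlyeq\mathbf E[gh^s].$$
The second term has nonnegative pseudo-expectation, because $a^s$ is a square and $1-\|v\|^2\preccurlyeq1-\mathbf Eg$. Using $2gh^s\preccurlyeq g^2+h^{2s}$ with (5) and (6), we obtain $2\tilde{\mathbf E}a^s\le M\tilde{\mathbf E}a+\tilde{\mathbf E}a^s$. That is, $\tilde{\mathbf E}a^s\le M\tilde{\mathbf E}a$.

Finally, $X^s-2MX+2M^2$ is a nonnegative univariate polynomial, so $2M\tilde{\mathbf E}a\le\tilde{\mathbf E}a^s+2M^2$. It follows that $\tilde{\mathbf E}a^s\le M\tilde{\mathbf E}a\le2M^2$. Inequalities (5) and (6) conclude the proof. ∎

**A Generalization Bound.** We now test the clustered error on a source sample $(x_i,y_i)_{i\le m}$. For $\eta\in[\epsilon,1]$, put
$$\gamma=\frac{\epsilon^{2s+3}}{16},\qquad\Lambda=\Big\lceil\frac{d\,(1+\ln(md4^b))}\gamma\Big\rceil,\qquad\theta_*=\frac{\eta^{1-s}}{3\cdot12^s}.$$

**TEST$(w,\eta)$.** Start from the mistakes $A=\{i:y_i\,w\cdot x_i\le0\}$.

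1. If $A$ is empty, *accept*.
2. If some $i\in A$ has leverage above $\Lambda/m$ in $(x_j)_{j\in A}$, delete it and go to step 1.
3. Let $\Sigma_A=\frac1m\sum_{i\in A}x_ix_i^\top$. Compute a rational matrix $B$ whose columns form a basis of the range of $\Sigma_A$, with $\frac14I\preceq B^\top\Sigma_AB\preceq I$. Find a pseudo-expectation that maximizes, up to an additive $\theta_*$, the value $\frac1m\sum_{i\in A}\psi(x_i)$, where $\psi(x)=\tilde{\mathbf E}(Bv\cdot x)^{2s}$.
4. If this value is at most $2\theta_*$, *reject* and return the *cut* $\sum_{i\in A}y_ix_i$.
5. Otherwise, choose $\theta>0$ among the scores $\psi(x_i)$, $i\in A$, such that more than $m(\theta_*/\theta)^2$ indices of $A$ have score at least $\theta$. Delete these indices and go to step 1.

The threshold in step 5 exists. If it did not, the value would be at most $\int_0^\infty\min(1,\theta_*^2/u^2)\,du=2\theta_*$.

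The test runs in polynomial time for fixed $s$. Each pass deletes an index, and $B$ comes from Gram–Schmidt orthogonalization and rescaling by powers of two. The pseudo-expectations form a bounded convex set with an exact separation oracle. This set contains a ball of radius $2^{-\mathrm{poly}(d)}$ around the moments of the uniform law on a small cube. So the ellipsoid method finds a feasible near-maximizer [21].

Two counts will be needed.

- Ordering the indices by deletion time, Lemma 4 shows that step 2 deletes at most $\gamma m$ of them.
- In step 3, we have $\|B^\top x_i\|^2\le\Lambda$ for $i\in A$, hence $\psi(x_i)\le\Lambda^s$. So step 5 is executed at most $J_{\max}=9(12\Lambda)^{2s}$ times, and its thresholds satisfy
$$\sum_j(\theta_*/\theta_j)^2\le1.\tag{7}$$

**Theorem 8.** *For fixed $s$, there is a sample size $m$, polynomial in $d,b,1/\epsilon,\ln(1/\delta)$, such that the following holds with probability at least $1-\delta$. All empirical risks are within $\gamma$ of the source risks. Moreover, for all $w$ and $\eta\in[\epsilon,1]$ such that* TEST$(w,\eta)$ *accepts, and for all $\ell,\kappa,p$,*
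$$\mathbf{cl}_{\mathcal S}(w;p)\le C_2^\ell\,p^{-2/s}\,\eta^{1-1/s},\qquad C_2=60\,C_1^2.$$

*Proof.* Consider the intersections of at most $J_{\max}+2$ sets defined by polynomial inequalities of degree at most $2s$ in $(x,y)$. Their VC dimension is $O((d+2)^{2s}J_{\max}\ln J_{\max})$, which grows only polylogarithmically with $m$. By the VC inequality [22], a polynomial $m$ ensures that, with probability $1-\delta$, all these sets have empirical frequency within $\gamma$ of their source probability. The rest of the proof is deterministic on this event.

Suppose that the test accepts, and that (3) holds with $\Pr(W)=p$ and
$$t>C_2^\ell\,p^{-2/s}\eta^{1-1/s}.\tag{8}$$
It suffices to refute this, since the claimed bound decreases with $p$. Put $\lambda=t/p$. As $t\le1$, (8) gives $C_1^\ell\le1/\eta$, $p^{-2}\le\eta^{-s}$ and $\lambda\ge\eta$. The number $M$ of Lemma 5 is therefore at most $\eta^{-s-1}$, and
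$$16\gamma M^2\le\lambda.\tag{9}$$

Let $(\psi_j,\theta_j)_{1\le j\le J}$ be the scores and thresholds used in step 5. Define
$$V_j=\{x:\psi_i(x)<\theta_i\text{ for all }i\le j\},\qquad W_j=W\cap P^{-1}(V_j),$$
and take $G_j\subseteq W_j$ from Lemma 5. After $j$ executions of step 5, the set $A$ consists of the mistakes lying in $V_j$, except for at most $\gamma m$ of them.

*The sample dominates the regular set.* We claim that at any such moment, for all $w'$,
$$\tfrac\lambda2\,\mathbf E\big[(w'\cdot P)^2\mathbf 1_{G_j}\big]\le w'^\top\Sigma_Aw'.\tag{10}$$
Let $g=(w'\cdot P)^2\mathbf 1_{G_j}$. If $g\neq0$, rescale $w'$ so that $\mathbf Eg=1$. Lemma 7, with scalar $v$ evaluated at $1$, gives $\mathbf Eg^2\le2M^2$. Hence
$$\mathbf E\min(g,2M^2)\ge\mathbf Eg-\frac{\mathbf Eg^2}{8M^2}\ge\frac34.$$
By (3), the integral of $\min((w'\cdot x)^2,2M^2)$ over $V_j$ against $\mu_w$ is at least $3\lambda/4$. Integrating over level sets, we lose at most $2\gamma M^2$ when passing to the sample. The deletions of step 2 cost at most as much again. By (9), at least $\lambda/2$ remains, which proves (10).

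*The test deletes little of the regular set.* At the $j$-th execution of step 5, apply Lemma 7 to $G_{j-1}$ and $f_v=\sqrt{\lambda/2}\;Bv\cdot P$. Its hypothesis follows from (10) and $B^\top\Sigma_AB\preceq I$. Since $\psi_j(x)^2\le\tilde{\mathbf E}(Bv\cdot x)^{4s}$, Markov's inequality gives
$$\Pr(G_{j-1}\setminus W_j)\le\frac{2M^{2s+2}(2/\lambda)^{2s}}{\theta_j^2}.$$
Sum over $j$ using (7). As $p^{2s}M^{2s+2}\le C_1^{\ell(2s+2)}p^{-3}$, we get
$$\sum_j\Pr(G_{j-1}\setminus W_j)\le18\cdot24^{2s}\,C_1^{\ell(2s+2)}\,\frac{\eta^{2s-2}}{t^{2s}p^3}<\frac p2,$$
where the last step uses (8).

By (4), $G_J$ is nonempty. By (3), $P\ne0$ on $W$. Then (10) shows that the final $A$ is nonempty, contradicting acceptance. ∎

**The Algorithm.** A rejection tells us how to improve the classifier.

**Lemma 9.** *If* TEST$(w,\eta)$ *returns a cut $\zeta$, then $w\cdot\zeta\le0<w'\cdot\zeta$ for every $w'$ of empirical risk at most $\eta$.*

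*Proof.* The first inequality holds because $A$ contains only mistakes of $w$.

For any $w'$, put $f_i=|w'\cdot x_i|$. On $A$, the linear form $w'$ coincides with some $Bv$ for which $\|v\|^2\le4w'^\top\Sigma_Aw'$. The maximum in step 3 is at most $3\theta_*$, so
$$\frac1m\sum_Af_i^{2s}\le3^{-s}\eta^{1-s}\Big(\frac1m\sum_Af_i^2\Big)^s.$$
By Hölder's inequality, any set of at most $\eta m$ indices carries at most a third of $\sum_Af_i^2$. Taking $w'=x_i$ for some $i\in A$ shows that $|A|>\eta m$.

Now let $w'$ make $k\le\eta m$ mistakes on $A$. Some $f_i$ is nonzero, since $|A|>k$. If $k=0$, we are done. Otherwise let $S_1>0$ be the sum of the $k$ largest $f_i$, and $S_2$ the sum of the others. Then
$$\frac{S_1^2}k\le\sum_{\text{largest}}f_i^2\le\frac12\sum_{\text{others}}f_i^2\le\frac{S_1S_2}{2k}.$$
Hence $w'\cdot\zeta\ge S_2-S_1>0$. ∎

*Proof of Theorem 2.* Take an even $s\ge3/c$. Decreasing $\epsilon$ if necessary, assume that $1/\epsilon$ is an integer. Draw the sample of Theorem 8. For $\eta=\epsilon,2\epsilon,\dots,1$, run the ellipsoid method in the unit ball, with TEST$(\cdot,\eta)$ as its separation oracle, for the polynomial number of steps specified below. Return the first accepted center $\hat w$.

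Suppose that $\eta$ is at least the minimum empirical risk. The system $y_i\,w'\cdot x_i\ge1$, taken over the examples that an empirical minimizer classifies correctly, is feasible. By Cramer's rule, it has a solution of norm at most $2^{\mathrm{poly}(d,b)}$. So the unit ball contains a ball of radius $2^{-\mathrm{poly}(d,b)}$ whose points all have empirical risk at most $\eta$. By Lemma 9, no cut removes any of them. The volume bound of the ellipsoid method [21] then forces an acceptance within $\mathrm{poly}(d,b)$ steps.

On the event of Theorem 8, the returned classifier is therefore accepted at a level $\eta\le\mathrm{opt}+2\epsilon$. Let $\mathcal T$ be any target as in the statement, and $R=\mathbf R_{\mathcal T}(\hat w)$. If $R\le\eta$, then $R\le\Delta(\eta)$. Otherwise Theorems 3 and 8 give
$$R\le2\Delta\big(2C_2^\ell(\alpha\eta/4)^{-2/s}\eta^{1-1/s}\big)\le2\Delta\big(4C_2^\ell\alpha^{-c}\eta^{1-c}\big).$$
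In both cases the theorem holds with $C=8C_2$. Its last assertion follows from (1). ∎

**Polynomial Kernels.** Replace $x$ by the vector of its monomials of degree at most $k$. This multiplies the order of every generator by at most $k$.

**Corollary 10.** *Let $\mathrm{opt}_k$ be the least source risk of a polynomial threshold function of degree at most $k$. In time polynomial in $(d+1)^k,b,1/\epsilon,\ln(1/\delta)$, one can find such a function whose risk, with probability at least $1-\delta$, is at most*
$$2\Delta\big(C^{k\ell}\alpha^{-c}(\mathrm{opt}_k+\epsilon)^{1-c}\big)$$
*on every target whose marginal is $(\ell,\kappa,\alpha)$-generated.*

When $\mathcal S=\mathcal T$ has a uniform marginal on $\{-1,1\}^d$, the risk is at most $2C^k(\mathrm{opt}_k+\epsilon)^{1-c}$. By (1), contamination in total variation is tolerated at the same rate. This carries the Gaussian exponent of [10] to the hypercube and to all balanced product distributions, with a proper learner.

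**Optimality and Scope.** The rate $\beta_q\,\mathrm{opt}^{1-1/q}$ cannot be improved, even with unlimited computation. Take a uniform target marginal on the hypercube and a subcube $E$ of probability $a\in[\max(2\eta,\eta^{1-1/q}),\frac12]$. Label the outside of $E$ by $-1$, and $E$ by an unknown constant sign. Let the source put mass $2\eta$ uniformly on $E$ with fair random labels, and the rest uniformly outside with label $-1$. Then $\mathrm{opt}\le\eta$ and $\beta_q^q\le a^q\eta^{1-q}+1$. The source does not depend on the sign. So every learner has, for one of the two signs, expected target risk at least $a/2\ge\frac14\beta_q\,\mathrm{opt}^{1-1/q}$.

There is also conditional evidence for the factor $C^\ell$. A parity of $K\ell$ uniform bits agrees with the sign of a degree-$\ell$ polynomial in their sum, except with probability $2e^{-\ell/(2K)}$. Suppose that $C^\ell$ could be replaced by $e^{o(\ell)}$. Then, for every $K$ and large $\ell$, parities of $K\ell$ out of $n$ bits with a small constant noise rate would be learnable in time $n^{O(\ell)}$, with an exponent independent of $K$. No such algorithm is known.

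The result is theoretical: the degree of the running time grows as $c\to0$, and the constants are large. It concerns discrete inputs, and does not supersede the guarantees of [6, 7, 10] for continuous marginals. Whether $\mathrm{opt}^{-c}$ can be replaced by a polylogarithmic factor in this generality is left open.
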